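\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Clm}{Claim}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Set}{Setting}[section]
\newcommand{\TAR}{\mathbf{\bar R}}
\newcommand{\Breg}{\mathcal B_R}
\newcommand{\Conv}{\operatorname{Conv}}

\title{A Short Proof of the Regret Guarantee for\\ Gradient-Based Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Khodak, Balcan, and
Talwalkar (2019), which bounds the task-averaged regret of
Follow-the-Meta-Regularized-Leader in terms of task similarity. Earlier analyses
compare the algorithm's learning rate with a fixed rate chosen in hindsight. We
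avoid this comparison by substituting the algorithm's own tuning test into the
single-task regret bound. The headline guarantee then requires no regret analysis
of the meta-update, and the general theorem, with unequal tasks and approximate
updates, requires one telescoping sum. The algorithm is unchanged and each constant
is matched or improved, after two corrections to the printed general statement that
we show to be necessary.
\end{abstract}

\section{Introduction}

A {\em gradient-based meta-learner} uses past tasks to decide where to start, and how
large a step to take, on the next one. \citet{kbt}, henceforth KBT, proved that this
helps in online convex optimization. Their algorithm,
Follow-the-Meta-Regularized-Leader (FMRL, also called Ephemeral), has an average
regret governed by the diameter $D^\ast$ of the set of optimal task parameters,
which may be much smaller than the diameter $D$ of the action space.

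As $D^\ast$ is unknown, FMRL keeps a guess $D_t$. Up to scaling, its regret on task
$t$ is at most $b_t/D_t+D_t/2$, where $b_t$ is the divergence between the task's
optimum and its initialization. The difficulty is that $b_t$ and $D_t$ both change
with $t$. However, the algorithm raises its guess whenever $D_t<\sqrt{b_t}$, and the
tasks on which it does so contribute a geometric series. On every other task, for
any $H>0$,
\begin{equation}\label{eq:key}
\frac{b_t}{D_t}\;\le\;\sqrt{b_t}\;\le\;\frac{b_t}{2H}+\frac H2 ,
\end{equation}
and the guess has left the denominator. We use this observation twice:
\begin{itemize}
\item The first inequality gives the headline guarantee, KBT's Theorem~2.1. All we
use about the initialization is that it lies in the convex hull of the optima.
\item The second gives KBT's Theorem~B.1, the general result that they designate as
their main theorem. The extra $H/2$ is affordable because we keep the usual factor
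$\frac12$ in the single-task bound. The printed theorem omits a square and a weight;
Appendix~\ref{app:print} shows that it is false if either is left out.
\end{itemize}
No outside regret bound is invoked, not even the single-task one.

\subsection{Related Work}

{\bf The Original Proof:} KBT introduce two auxiliary ``cheating'' sequences of
initializations and guesses and account for their differences from the true ones.
They then pass to a fixed guess by a case analysis on $x\mapsto b_t/x+x$. For the
meta-update they show, by induction and a Hessian computation, that
Follow-the-Leader (FTL) has nonnegative regret on quadratics. This lets them add
quadratics to the Bregman losses and quote a logarithmic regret theorem for strongly
convex functions. None of these steps is needed here. We do keep their observations
that the initialization stays in the convex hull and that the failed guesses grow
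geometrically. Their remark that reusing the last optimum loses only a constant
factor also anticipates the generality of our Theorem~\ref{thm:exact}.

\medskip\noindent
{\bf Later Analyses:} The closest later work is the ARUBA framework of
\citet{aruba}, a brief reduction to two online problems, one for the initialization
and one for the learning rate. Each still needs a regret bound. The first comes from
a strongly convex coupling argument, which already dispenses with convexity of the
divergence in its second argument, and the second from exponentially weighted online
optimization. The result concerns a different algorithm and is incomparable with
KBT's: it replaces the diameter by a standard deviation but converges more slowly in
the number of tasks. \citet{osadchiy} and \citet{bandit} carry these tools over to
bandits. \citet{control} use a geometric guess like that of FMRL in a Euclidean
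control problem.

\medskip\noindent
{\bf Online Learning Tools:} Our other ingredients are standard. The single-task
bound and its proof are textbook material \citep{mcmahan,orabona}, and the fact that
a mean minimizes a sum of Bregman divergences is due to \citet{banerjee}. Our
telescoping sum is the be-the-leader argument \citep{kalai} combined with the
stability of a running mean, a combination used for Lipschitz proper losses by
\citet{luo}; see \citet{azoury} and \citet{fichtl} for related Bregman analyses.
Our contribution is to show through \eqref{eq:key} that these tools recover KBT's
theorem, constants included.

\section{Meta-Learning with Exact Updates}

We recall the problem and the algorithm, record what the tuning rule guarantees, and
deduce the headline bound.

\subsection{Tasks and Regret}

Let $\Theta\subset\mathbb R^d$ be bounded and convex, and let $R$ be
1-strongly-convex on $\Theta$ w.r.t.\ a norm $\|\cdot\|$. Its Bregman divergence
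satisfies
$$\Breg(x\|y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$
As in KBT, the minima and maxima appearing in definitions are assumed to be attained.
Given an initialization $\phi\in\Theta$, a rate $\eta>0$, and losses
$\ell_1,\ell_2,\dots$, Follow-the-Regularized-Leader (FTRL) plays the minimizer
$\theta_i$ over $\Theta$ of $\Breg(\cdot\|\phi)+\eta\sum_{j<i}\ell_j$. Lazy online
mirror descent (OMD) does the same with each $\ell_j$ replaced by its tangent at
$\theta_j$.

\begin{Set}\label{set:tasks}
There are $T\ge2$ tasks. Task $t$ consists of convex losses
$\ell_{t,1},\dots,\ell_{t,m_t}$ on $\Theta$, whose sum is minimized at
$\theta_t^\ast$. The subgradients of $\ell_{t,i}$ have dual norm at most $G_{t,i}$,
where $\frac1{m_t}\sum_iG_{t,i}^2\le G_t^2$. We write $\sigma_t=G_t\sqrt{m_t}>0$ and
$\sigma_{1:t}=\sigma_1+\dots+\sigma_t$. The {\bf task-averaged regret} of actions
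$\theta_{t,i}$ is
$$\TAR=\frac1T\sum_{t=1}^T\sum_{i=1}^{m_t}
\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(\theta_t^\ast)\big).$$
\end{Set}

\subsection{The Meta-Algorithm and Its Tuning Rule}

\begin{Def}[KBT, Algorithm~2]\label{def:fmrl}
Given $\phi_1\in\Theta$, $\varepsilon>0$, and $\gamma\ge1$, {\bf FMRL} sets
$D_1=\max_{\theta\in\Theta}\sqrt{\Breg(\theta\|\phi_1)}+\varepsilon$ and does the
following on each task $t$:
\begin{enumerate}
\item Run FTRL or OMD with initialization $\phi_t$ and rate $\eta_t=D_t/\sigma_t$.
\item Compute an update vector $\hat\theta_t\in\Theta$ and let
$b_t=\Breg(\hat\theta_t\|\phi_t)$. Call $t$ a {\bf violation} if $D_t<\sqrt{b_t}$.
\item Set $D_{t+1}=\gamma^k\varepsilon$, where $k$ counts the violations so far, and
$\phi_{t+1}=\frac1{\sigma_{1:t}}\sum_{s\le t}\sigma_s\hat\theta_s$.
\end{enumerate}
\end{Def}

The FAL variant takes $\hat\theta_t=\theta_t^\ast$, while FLI-Online and FLI-Batch
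take the last and the average within-task iterate. KBT specify $\phi_{t+1}$ through
FTL or, for $R=\frac12\|\cdot\|_2^2$, through adaptive gradient descent. Both produce
the mean above (Appendix~\ref{app:mean}).

The standard single-task bound (Lemma~\ref{lem:single}) with $\eta_t=D_t/\sigma_t$
gives
\begin{equation}\label{eq:start}
T\,\TAR\le\sum_{t=1}^T\frac{\sigma_t}{D_t}\Breg(\theta_t^\ast\|\phi_t)
+\frac12\sum_{t=1}^T\sigma_tD_t .
\end{equation}
The next lemma is our entire analysis of the learning rate. Let $t_0<t_1<\cdots$ be
the violations; sums over $k$ range over those that occur.

\begin{Lem}\label{lem:tune}
Let $D\ge\max_{\theta\in\Theta}\sqrt{\Breg(\theta\|\phi_1)}$ and suppose
$\sqrt{b_t}\le H$ for all $t\ge2$. Then
\begin{align}
\sum_{t=1}^T\frac{\sigma_tb_t}{D_t}
&\le D\sigma_1+\sum_{t=2}^T\sigma_t\sqrt{b_t}
+\sum_k\frac{H^2\sigma_{t_k}}{\gamma^k\varepsilon},\label{eq:first}\\
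\sum_{t=1}^T\sigma_tD_t
&\le(D+\varepsilon)\sigma_1+(\gamma H+\varepsilon)\sigma_{1:T}.\label{eq:second}
\end{align}
\end{Lem}
\begin{proof}
If $t$ is not a violation then $b_t/D_t\le\sqrt{b_t}$. This includes $t=1$, where
$\sqrt{b_1}\le D_1-\varepsilon\le D$. At a violation we have
$\gamma^k\varepsilon=D_{t_k}<\sqrt{b_{t_k}}\le H$, which gives \eqref{eq:first}. It
also shows that the guess, starting from $D_2=\varepsilon$, is multiplied by
$\gamma$ only when below $H$. Hence $D_t\le\max\{\gamma H,\varepsilon\}$ for
$t\ge2$, which gives \eqref{eq:second}.
\end{proof}

\subsection{Regret in Terms of the Task Diameter}

\begin{Thm}\label{thm:exact}
In Setting~\ref{set:tasks} let $G_t=G$ and $m_t=m$ for all $t$. Let
$\Theta^\ast=\Conv\{\theta_t^\ast\}_t$,
$D^\ast=\max_{\theta,\phi\in\Theta^\ast}\sqrt{\Breg(\theta\|\phi)}$, and
$D=\max\{D^\ast,\max_{\theta\in\Theta}\sqrt{\Breg(\theta\|\phi_1)}\}>0$. Then FAL
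with $\varepsilon=D\frac{1+\log T}T$ and $\gamma=\frac{1+\log T}{\log T}$ satisfies
$$\TAR\le\left(\frac{13}4D^\ast+2D\,\frac{1+\log T}T\right)G\sqrt m .$$
The same holds for any other meta-update that keeps $\phi_2,\dots,\phi_T$ in
$\Theta^\ast$.
\end{Thm}
\begin{proof}
For $t\ge2$ both $\theta_t^\ast$ and $\phi_t$ lie in $\Theta^\ast$, so
$\sqrt{b_t}\le D^\ast$. Moreover
$\sum_k\frac1{\gamma^k\varepsilon}\le\frac\gamma{(\gamma-1)\varepsilon}=\frac TD$.
Thus \eqref{eq:start} and Lemma~\ref{lem:tune} with $H=D^\ast$ give
$$\frac{\TAR}{G\sqrt m}\le\frac{3D+\varepsilon}{2T}+D^\ast+\frac{{D^\ast}^2}D
+\frac{\gamma D^\ast+\varepsilon}2 .$$
Finally, $D^\ast\le D$, $\gamma\le\frac52$, and
$\frac{3D+\varepsilon}{2T}\le\frac{2D}T\le\frac32\varepsilon$.
\end{proof}

\begin{Rem}
The explicit form of KBT's Theorem~2.1 is their Corollary~B.1,
$$\TAR\le\left(\frac92D^\ast+\Big(6D+\frac C{D^\ast}\Big)\frac{1+\log T}T\right)G\sqrt m,$$
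where $C$ depends on a Lipschitz constant of $\Breg$. Theorem~\ref{thm:exact} implies
this, and shows that both the Lipschitz assumption and the term $C/D^\ast$ can be
dropped.
\end{Rem}

\section{Guarantees for Unequal Tasks and Approximate Updates}

KBT's general theorem allows arbitrary weights $\sigma_t$ and inexact update vectors.
It also improves when the average deviation of the tasks is smaller than their
diameter. Similarity is now measured on {\em reference parameters} $\theta_t'$, such
as the minimizers of the true risks. The following collects what we need from their
Setting~B.1.

\begin{Set}\label{set:general}
Run FMRL in Setting~\ref{set:tasks} and let
$D\ge\max_{\theta\in\Theta}\sqrt{\Breg(\theta\|\phi_1)}$. Let
$\theta_1',\dots,\theta_T'\in\Theta$ have $\sigma$-weighted mean $\phi'$, and put
$$D^\ast=\max_{\theta,\phi\in\Conv\{\theta_t'\}_t}\sqrt{\Breg(\theta\|\phi)}>0,\qquad
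\bar D^2=\frac1{\sigma_{1:T}}\sum_{t=1}^T\sigma_t\Breg(\theta_t'\|\phi').$$
\begin{itemize}
\item The constants $\kappa,\nu\ge1$ and $\Delta_t^\ast,\Delta',\Delta_{\max}\ge0$
satisfy $\frac12\|\theta_t'-\hat\theta_t\|^2\le\Delta_{\max}$ for all $t$, and
\begin{align}
\sum_{t=1}^T\frac{\sigma_t}{D_t}\Breg(\theta_t^\ast\|\phi_t)
&\le\sum_{t=1}^T\frac{\sigma_t}{D_t}(\Delta_t^\ast+\kappa b_t),\label{eq:kappa}\\
\sum_{t=1}^T\sigma_t\Breg(\hat\theta_t\|\phi_{T+1})
&\le\Delta'+\nu\bar D^2\sigma_{1:T}.\label{eq:nu}
\end{align}
\item In the {\bf Exact} case, $\hat\theta_t=\theta_t'=\theta_t^\ast$ for all $t$,
and we set $\rho=1$, $\mathcal E=0$. Otherwise, in the {\bf Approx} case, $R$ is
$\beta$-strongly-smooth, i.e.\ $\Breg(x\|y)\le\frac\beta2\|x-y\|^2$, and we set
$\rho=2\sqrt\beta$, $\mathcal E=2\sqrt{2\beta\Delta_{\max}}$. In both cases
$H=\rho D^\ast+\mathcal E$.
\item Each $\Breg(\hat\theta_t\|\cdot)$ is $G'$-Lipschitz w.r.t.\ $\|\cdot\|$ on
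$\Conv\{\hat\theta_s\}_s$. In the {\bf Nice} case these functions are also
1-strongly-convex and $C={G'}^2/2$. Otherwise $C=C'D'(G'+1)/2$, where
$\|\cdot\|\le C'\|\cdot\|_2$ and $D'$ is the Euclidean diameter of $\Theta$.
\end{itemize}
\end{Set}

\begin{Thm}\label{thm:general}
In Setting~\ref{set:general}, for all $\varepsilon>0$ and $\gamma\ge1$,
\begin{align*}
T\,\TAR\le{}&\Big(\kappa D+\frac{D+\varepsilon}2\Big)\sigma_1
+\frac{\kappa C}H\sum_{t=2}^T\frac{\sigma_t^2}{\sigma_{1:t}}
+\frac12\Big(\frac{\kappa\nu\bar D^2}H+(\kappa+\gamma)H+\varepsilon\Big)\sigma_{1:T}\\
&+\frac1\varepsilon\sum_{t=1}^T\sigma_t\Delta_t^\ast+\frac{\kappa\Delta'}{2H}
+\sum_k\frac{\kappa H^2}{\gamma^k\varepsilon}\sigma_{t_k}.
\end{align*}
\end{Thm}

The argument is that of Theorem~\ref{thm:exact}, with $\sqrt{b_t}$ now bounded by
$\frac{b_t}{2H}+\frac H2$. This leaves the sum $\sum_t\sigma_tb_t$, which we bound
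by telescoping. The complete proof is in Appendix~\ref{app:proof}.

\begin{Cor}[KBT, Theorem~B.1, corrected as in Appendix~\ref{app:print}]\label{cor:kbt}
In Setting~\ref{set:general},
\begin{align*}
T\,\TAR\le{}&(2\kappa D+\varepsilon)\sigma_1
+\frac{\kappa C}{\rho D^\ast}\sum_{t=1}^T\frac{\sigma_t^2}{\sigma_{1:t}}
+\kappa\Big(\frac{\nu\bar D^2}{\rho D^\ast}+\gamma H+\varepsilon\Big)\sigma_{1:T}\\
&+\frac1\varepsilon\sum_{t=1}^T\sigma_t\Delta_t^\ast+\frac{\kappa\Delta'}{\rho D^\ast}
+\sum_k\Big(\frac{\kappa H^2}{\gamma^k\varepsilon}+\gamma^k\varepsilon\Big)\sigma_{t_k},
\end{align*}
and for $\gamma>1$ the last sum involves only
$k\le\lfloor\log_\gamma(H/\varepsilon)\rfloor$.
\end{Cor}
\begin{proof}
Compare the six terms in order, using $\kappa,\gamma\ge1$ and $H\ge\rho D^\ast$.
Every violation has $\gamma^k\varepsilon<H$.
\end{proof}

\section{Conclusion}

The test that FMRL uses to raise its guess also separates the learning rate from the
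initialization in the analysis. Scaling with the task diameter then follows from
staying in the convex hull, and averaging is needed only for the refinement
involving $\bar D$. We have not revisited KBT's lower bound, their online-to-batch
conversion, or their estimates of $\kappa$, $\nu$, and the $\Delta$'s under quadratic
growth, which are separate from the theorem proved here.

\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{azoury}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation
with the exponential family of distributions. {\em Machine Learning}, 43, 2001.

\bibitem[Banerjee et~al.(2005)]{banerjee}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh. Clustering with Bregman
divergences. {\em JMLR}, 6, 2005.

\bibitem[Fichtl et~al.(2026)]{fichtl}
M.~Fichtl, C.~Guzm\'an, and N.~A. Mehta. Calibeating for general proper losses: A
Bregman divergence approach. arXiv:2605.17269, 2026.

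\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
{\em Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Khodak et~al.(2019a)]{kbt}
M.~Khodak, M.-F. Balcan, and A.~Talwalkar. Provable guarantees for gradient-based
meta-learning. In {\em ICML}, 2019. arXiv:1902.10644.

\bibitem[Khodak et~al.(2019b)]{aruba}
M.~Khodak, M.-F. Balcan, and A.~Talwalkar. Adaptive gradient-based meta-learning
methods. In {\em NeurIPS}, 2019. arXiv:1906.02717.

\bibitem[Khodak et~al.(2023)]{bandit}
M.~Khodak, I.~Osadchiy, K.~Harris, M.-F. Balcan, K.~Y. Levy, R.~Meir, and Z.~S. Wu.
Meta-learning adversarial bandit algorithms. In {\em NeurIPS}, 2023. arXiv:2307.02295.

\bibitem[Luo et~al.(2024)]{luo}
H.~Luo, S.~Senapati, and V.~Sharan. Optimal multiclass U-calibration error and
beyond. In {\em NeurIPS}, 2024.

\bibitem[McMahan(2017)]{mcmahan}
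H.~B. McMahan. A survey of algorithms and analysis for adaptive online learning.
{\em JMLR}, 18, 2017.

\bibitem[Muthirayan et~al.(2022)]{control}
D.~Muthirayan, D.~Kalathil, and P.~P. Khargonekar. Meta-learning online control for
linear dynamical systems. arXiv:2208.10259, 2022.

\bibitem[Orabona(2019)]{orabona}
F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem[Osadchiy et~al.(2022)]{osadchiy}
I.~Osadchiy, K.~Y. Levy, and R.~Meir. Online meta-learning in adversarial multi-armed
bandits. arXiv:2205.15921, 2022.

\end{thebibliography}

\appendix

\section{Background on Online Convex Optimization}

We prove the two standard facts that we use.

\subsection{Single-Task Regret}

\begin{Lem}\label{lem:single}
Let $\ell_1,\dots,\ell_m$ be convex, with subgradients of dual norm at most
$g_1,\dots,g_m$ respectively. For every $u\in\Theta$, both FTRL and OMD satisfy
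$$\sum_{i=1}^m\big(\ell_i(\theta_i)-\ell_i(u)\big)
\le\frac{\Breg(u\|\phi)}\eta+\frac\eta2\sum_{i=1}^mg_i^2 .$$
\end{Lem}
\begin{proof}
Let $f_i$ be $\ell_i$ for FTRL and its tangent at $\theta_i$ for OMD. Either way,
$\ell_i(\theta_i)-g_i\|\theta-\theta_i\|\le f_i(\theta)\le\ell_i(\theta)$. The
function $P_i=\frac1\eta\Breg(\cdot\|\phi)+\sum_{j<i}f_j$ is
$\frac1\eta$-strongly-convex and minimized at $\theta_i$, so for all
$\theta\in\Theta$
$$P_{i+1}(\theta)\ge\min P_i+\frac{\|\theta-\theta_i\|^2}{2\eta}
+\ell_i(\theta_i)-g_i\|\theta-\theta_i\|
\ge\min P_i+\ell_i(\theta_i)-\frac{\eta g_i^2}2 .$$
Minimize over $\theta$ and sum over $i$, using $\min P_1=0$ and
$\min P_{m+1}\le\frac1\eta\Breg(u\|\phi)+\sum_i\ell_i(u)$.
\end{proof}

\subsection{The Running Mean}\label{app:mean}

\begin{Clm}\label{clm:mean}
The mean $\phi_{t+1}$ is the unique minimizer of
$F_t(y)=\sum_{s\le t}\sigma_s\Breg(\hat\theta_s\|y)$.
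\end{Clm}
\begin{proof}
The map $x\mapsto\Breg(x\|y)-\Breg(x\|\phi_{t+1})$ is affine, so
$F_t(y)-F_t(\phi_{t+1})=\sigma_{1:t}\Breg(\phi_{t+1}\|y)$.
\end{proof}

Thus the mean is the FTL update. It also obeys
\begin{equation}\label{eq:step}
\phi_{t+1}-\phi_t=\frac{\sigma_t}{\sigma_{1:t}}(\hat\theta_t-\phi_t),
\end{equation}
which is a gradient step of size $1/\sigma_{1:t}$ on
$\frac{\sigma_t}2\|\hat\theta_t-\cdot\|_2^2$, the other meta-update that KBT allow.

\section{Proof of the General Bound}\label{app:proof}

\begin{Lem}\label{lem:sum}
In Setting~\ref{set:general},
$\displaystyle\ \sum_{t=2}^T\sigma_tb_t\le\Delta'+\nu\bar D^2\sigma_{1:T}
+2C\sum_{t=2}^T\frac{\sigma_t^2}{\sigma_{1:t}}$.
\end{Lem}
\begin{proof}
Let $t\ge2$ and $r=\|\hat\theta_t-\phi_t\|$. By Claim~\ref{clm:mean}, the Lipschitz
assumption, and \eqref{eq:step},
$$\min F_t=F_{t-1}(\phi_{t+1})+\sigma_t\Breg(\hat\theta_t\|\phi_{t+1})
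\ge\min F_{t-1}+\sigma_tb_t-G'r\,\frac{\sigma_t^2}{\sigma_{1:t}} .$$
Here $G'r\le2C$. Outside the Nice case this holds because $r\le C'D'$. In the Nice
case, strong convexity of $\Breg(\hat\theta_t\|\cdot)$ along the segment from
$\phi_t$ to $\hat\theta_t$ gives $0\ge b_t-G'r+\frac12r^2\ge r^2-G'r$, so $r\le G'$.
Now sum over $t$, using $\min F_1=0$ and the bound \eqref{eq:nu} on $\min F_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first check that $\sqrt{b_t}\le H$ for $t\ge2$. In the Exact case this is
immediate, as $\hat\theta_t$ and $\phi_t$ lie in $\Conv\{\theta_s'\}_s$. In the
Approx case each of them is within $\sqrt{2\Delta_{\max}}$ of this hull, whose
diameter in $\|\cdot\|$ is at most $\sqrt2D^\ast$. Hence
$\sqrt{b_t}\le\sqrt{\beta/2}\,\big(\sqrt2D^\ast+2\sqrt{2\Delta_{\max}}\big)\le H$.

By \eqref{eq:start}, \eqref{eq:kappa}, the bound $D_t\ge\varepsilon$, and
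Lemma~\ref{lem:tune},
$$T\,\TAR\le\frac1\varepsilon\sum_{t=1}^T\sigma_t\Delta_t^\ast
+\kappa\left(D\sigma_1+\sum_{t=2}^T\sigma_t\sqrt{b_t}
+\sum_k\frac{H^2\sigma_{t_k}}{\gamma^k\varepsilon}\right)
+\frac{(D+\varepsilon)\sigma_1+(\gamma H+\varepsilon)\sigma_{1:T}}2 .$$
By $\sqrt{b_t}\le\frac H2+\frac{b_t}{2H}$ and Lemma~\ref{lem:sum},
$$\sum_{t=2}^T\sigma_t\sqrt{b_t}\le\frac H2\sigma_{1:T}
+\frac{\Delta'+\nu\bar D^2\sigma_{1:T}}{2H}
+\frac CH\sum_{t=2}^T\frac{\sigma_t^2}{\sigma_{1:t}} .$$
Substituting the second display into the first gives the theorem.
\end{proof}

\section{Comparison with the Printed Statement}\label{app:print}

This appendix is not used in the proofs. Setting~\ref{set:general} makes two
conventions of KBT explicit. They state \eqref{eq:kappa} with unspecified nonnegative
weights, and we use $\sigma_t/D_t$, the weights with which their proof applies it. We
also measure $G'$ in the ambient norm $\|\cdot\|$, with $C'$ the constant comparing
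this norm to $\|\cdot\|_2$.

Corollary~\ref{cor:kbt} differs from their printed Theorem~B.1 in two places. The
printed last sum has $H$ in place of $H^2$, although the square reappears in the
proof of their Corollary~B.1. The printed error term is
$\sum_t\Delta_t^\ast/\varepsilon$, without the weights $\sigma_t$; this matters only
when some $\Delta_t^\ast\ne0$.

Both corrections are necessary. Take $T=2$, $\Theta=[0,a]$,
$R(\theta)=\theta^2/2$, $\phi_1=0$, $\varepsilon=1$, and $\gamma=2$. Let task~1
consist of $m$ copies of the loss $\theta$ and task~2 of $m$ copies of $-\theta$, so
that $\sigma_1=\sigma_2=\sqrt m$. Task~1 has zero regret and $\hat\theta_1=0$. Task~2
starts at $0$ with rate $1/\sqrt m$, so its iterates are at most $\sqrt m$.
Therefore $T\,\TAR\ge m(a-\sqrt m)$.
\begin{itemize}
\item {\bf The square.} Run FAL with $a=2\sqrt m$, so that $T\,\TAR\ge m^{3/2}$. Here
$D=D^\ast=H=\sqrt{2m}$, $C=2m$, $\kappa=\nu=1$, and all the $\Delta$'s vanish. With
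$H$ in place of $H^2$ the bound would be $\mathcal O(m)$.
\item {\bf The weights.} Run FLI-Online with $a=m$, so that
$T\,\TAR\ge m^2-m^{3/2}$ and $\hat\theta_2=\sqrt m$. Take $\theta_t'=\hat\theta_t$,
$\kappa=\nu=\beta=1$, $\Delta'=\Delta_{\max}=\Delta_1^\ast=0$, and
$\Delta_2^\ast=m^2/2$. Here $D=m/\sqrt2$, $H=\sqrt{2m}$, and $C=m/2$. Without the
weights the bound would be $m^2/2+\mathcal O(m^{3/2})$, even with the square restored.
\end{itemize}

\end{document}
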